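# Availability and Predictivity: A Short Proof of the Preference Threshold with Gaussian Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) derive how much more predictive a low-variance feature must be before a linearised network prefers it to a high-variance one. Their proof decomposes the tangent kernel, expands the remainder to second order and differentiates the training flow in the strength of the features. We give a shorter proof that takes none of these steps. Planting a feature reweights the Gaussian background by an explicit density, and the linear part of that density is the threshold formula. One convexity estimate controls the rest. We recover the full result, with an explicit error bound on the margin that holds at every training time and every dataset size.

## 1 Introduction

When two features predict the label, a network need not rely on the better one. Anonymous (2026), *the source* below, quantify this in a task where class information is planted in two subspaces of a Gaussian background. Their main theorem is the chain of their Propositions 1–3. It locates the threshold at which the model changes its preference, follows that threshold through training, and relates it to the variance of the data.

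The original proof tracks the planted features through the kernel. We move them into the distribution of the background, where their effect has a closed form. The threshold formula then needs only two facts about the learner: it treats the labels symmetrically, and weak features give it a small average margin.

**Contributions.**

1. We prove all three propositions from a Gaussian change of measure, one short lemma, a scalar differential equation and Stein's identity. The whole proof is Section 4.1 and Appendix B, and it assumes no result of the source.
2. We bound the error of the threshold formula explicitly and uniformly in the dataset size. The formula needs neither a smooth kernel nor the source's eigenfunction assumption.
3. We also shorten the proof of the source's companion result for squared loss (Appendix C).

## 2 Related work

Hermann et al. (2024) separate the availability of a feature from its predictivity and study both through the tangent kernel (Jacot et al., 2018), using a small-covariance approximation. Lim et al. (2026) identify shortcut features with leading eigenfunctions of a linear kernel on Gaussian mixtures. A second line of work describes how much of each eigenmode ridge regression recovers (Bordelon et al., 2020; Simon et al., 2023). The source gives the only proof we know of the cross-entropy threshold considered here.

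Our tools are classical. The density of a shifted Gaussian (Cameron & Martin, 1944) and its second moment are standard in planted problems (Kunisky et al., 2019). Our lemma combines maximal coupling (Lindvall, 1992) with a continuous-time form of the stability argument for convex losses (Hardt et al., 2016; Bassily et al., 2020). The monotonicity step is an instance of the monotone l'Hôpital rule (Pinelis, 2002).

From the source we keep the exchange of two labels, the projection of the flow onto the whitened coordinates, and the use of Stein's identity in Proposition 3. The source also expands the training density to first order in its population argument. Our change is to reweight the *conflict input* exactly, and to replace differentiation of the flow by stability.

## 3 Theory

The source's theory supports two claims. The first follows from the main theorem, and the second is proved there only under squared loss.

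**Claim 1 (Variance Sets the Threshold)** *If the architecture preserves the ordering of the variances, the model follows the low-variance feature only when it is the more predictive one.*

**Claim 2 (More Data Lowers the Threshold)** *The advantage that this feature needs shrinks as the training set grows.*

### 3.1 Planted Task

Backgrounds are $x\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^D$, where $\Sigma$ has orthonormal eigenvectors $u_j$ and eigenvalues $\lambda_j>0$. We write all inputs in the whitened coordinates $z_j=u_j^\top(x-\mu)/\sqrt{\lambda_j}$. Inside expectations, $z$ and $z'$ are fresh independent draws from $\mathcal N(0,I_D)$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|h\|_2^2=\mathbb E|h(z)|^2$.

Let $hi$ and $lo$ be disjoint sets of $K$ coordinates. For each class $c\in\{1,\dots,C\}$ and each $q\in\{hi,lo\}$, draw an independent uniform unit vector $\nu_q^c$ supported on $q$. Call the whole collection $\nu$. Fix strengths $\rho_{hi}=l>0$ and $\rho_{lo}=tl>0$ and classes $a\ne b$, and set

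$$d_c=\rho_{hi}\nu_{hi}^c+\rho_{lo}\nu_{lo}^c,\qquad \delta=\rho_{hi}\nu_{hi}^a+\rho_{lo}\nu_{lo}^b. \tag{1}$$

All these vectors have length $\varepsilon:=l\sqrt{1+t^2}$.

A training input $Z$ with label $Y$ is an independent background plus $d_Y$. The *conflict input* is $z+\delta$. There are $N$ training examples, equally many per class, and $\hat{\mathbb E}$ is the average over them. In the population limit $N=\infty$, it is the expectation over $(Z,Y)$ with $\nu$ fixed.

The network is linearised in its parameters and trained by gradient flow, at rate $\eta$, on the mean cross-entropy $\mathcal L$.

**Assumption 1 (Planted regime)** *(a) Backgrounds are Gaussian, as above. (b) The tangent kernel has the form $\Theta(z,z')I_C$. (c) $\Theta$ has two derivatives, and it and they are integrable. (d) The initial logits are centred and equal, hence zero. (e) The features are weak: $\varepsilon\le1$.*

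Let $\psi(z)$ be the parameter gradient of one logit, so that $\Theta(z,z')=\langle\psi(z),\psi(z')\rangle$. Put $\kappa=\mathbb E\,\Theta(z,z)$. By (b) and (d), the logits start at zero and satisfy $\dot f_\tau(z)=\eta\hat{\mathbb E}[\Theta(z,Z)(e_Y-p(Z))]$, where $p=\operatorname{softmax}(f_\tau)$ and $e_Y$ is one-hot. They are therefore the logits of a softmax regression:

$$f_\tau=W_\tau\psi,\qquad \dot W=-\eta\nabla\mathcal L(W)=\eta\,\hat{\mathbb E}\big[(e_Y-p(Z))\,\psi(Z)^\top\big],\qquad W_0=0. \tag{2}$$

The margin is $m_\tau=(e_a-e_b)^\top f_\tau$. Its average over the training backgrounds, with $\nu$ fixed, is $\bar m_\tau$.

### 3.2 Availability and Predictivity in the Planted Task

The *predictivity* of feature $q$ is $\rho_q$. The *availabilities* of a direction and of a subspace are

$$\zeta_j=\mathbb E[\Theta(z,z')z_jz_j']=\big|\mathbb E[z_j\psi(z)]\big|^2,\qquad \zeta_q=\frac1K\sum_{j\in q}\zeta_j .$$

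The *preference* $M$ and the *recovered fractions* $L_q$ are the following expectations over $z$ and $\nu$:

$$M(\tau)=\mathbb E\,\bar m_\tau(z+\delta),\qquad L_{hi}(\tau)=\frac{\mathbb E[\bar m_\tau(z)\langle\nu_{hi}^a,z\rangle]}{\rho_{hi}},\qquad L_{lo}(\tau)=-\frac{\mathbb E[\bar m_\tau(z)\langle\nu_{lo}^b,z\rangle]}{\rho_{lo}}. \tag{3}$$

The model follows the high-variance feature when $M>0$. To compute $L_q$ we use the source's second assumption.

**Assumption 2 (Whitened coordinates are eigenfunctions)** *For every $j$ and every input $v$, $\mathbb E[\Theta(z,v)z_j]=\zeta_jv_j$.*

### 3.3 Preferences of the Model while Training

The numbering follows the source. Where it writes $\approx$, meaning the remainders in its Eqs. 34 and 40, we display the error. Each $O(\cdot)$ is for $l\to0$ with the other parameters fixed, uniformly in $\nu$ and over bounded intervals of $\tau$. The proofs are in Appendix B.

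**Proposition 1 (preference along training)** *Under Assumption 1, for every $N\le\infty$ and $\tau\ge0$,*

$$\Big|M(\tau)-l^2\big(L_{hi}(\tau)-t^2L_{lo}(\tau)\big)\Big|\le3\eta\kappa\tau\varepsilon^3. \tag{4}$$

*Up to this error, when $L_{lo}>0$ the preference changes sign at $t_\star^2=L_{hi}/L_{lo}$. If Assumption 2 also holds, then $\dot L_q(0)=\eta\zeta_q/C$. Hence $t_\star^2\to\zeta_{hi}/\zeta_{lo}$ as $\tau\to0$, provided $\zeta_{lo}>0$.*

**Proposition 2 (recovery in the population limit)** *Under Assumptions 1 and 2, for $N=\infty$,*

$$L_q(\tau)=\big(1+O(l)\big)S_q(\tau),\qquad S_q(\tau):=\frac1K\sum_{j\in q}\big(1-e^{-\eta\zeta_j\tau/C}\big). \tag{5}$$

*If $\zeta_j>\zeta_k>0$ for all $j\in hi$ and $k\in lo$, the leading-order threshold $t_\star^2=S_{hi}/S_{lo}$ decreases strictly from $\zeta_{hi}/\zeta_{lo}$ to $1$ as $\tau$ runs over $(0,\infty)$. In particular, it always lies between these values.*

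**Proposition 3 (availability factorises)** *Under Assumption 1, $\zeta_j=\lambda_jg_j$, where $g_j=u_j^\top\mathbb E[\nabla_x\nabla_{x'}\Theta]\,u_j$ and the derivatives are in the original coordinates. Hence $\zeta_q=\frac1K\sum_{j\in q}\lambda_jg_j$.*

**Proof of Claim 1.** The hypothesis is that $\lambda_jg_j>\lambda_kg_k>0$ for $j\in hi$ and $k\in lo$. By Proposition 3, the availabilities are ordered in the same way. So $t_\star>1$ early in training at every dataset size (Proposition 1), and at every time in the population limit (Proposition 2). □

**Proof of Claim 2.** Under squared loss and the source's hypotheses, this is Proposition 4 in Appendix C. □

## 4 Method

### 4.1 Gaussian Reweighting

Let $|d|=\varepsilon\le1$. Dividing the density of $\mathcal N(d,I)$ by that of $\mathcal N(0,I)$ gives, for every $h\in L^2$,

$$\mathbb E\,h(z+d)=\mathbb E[h(z)\Lambda_d(z)],\qquad \Lambda_d(z)=e^{\langle d,z\rangle-|d|^2/2}=:1+\langle d,z\rangle+R_d(z). \tag{6}$$

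We have $\mathbb E\Lambda_d=1$, $\mathbb E[\Lambda_d\langle d,z\rangle]=\varepsilon^2$ and $\Lambda_d^2=e^{\varepsilon^2}\Lambda_{2d}$. Expanding the squares therefore gives

$$\begin{aligned}\|\Lambda_d-1\|_2^2&=e^{\varepsilon^2}-1\le2\varepsilon^2,\\ \|R_d\|_2^2&=e^{\varepsilon^2}-1-\varepsilon^2\le\varepsilon^4,\\ \|z(\Lambda_d-1)\|_2^2&=e^{\varepsilon^2}(D+4\varepsilon^2)-D-2\varepsilon^2=O(l^2).\end{aligned} \tag{7}$$

Take $h=\bar m_\tau$ and $d=\delta$, and average over $\nu$. The linear term of Eq. 6 is then $\rho_{hi}^2L_{hi}-\rho_{lo}^2L_{lo}$ *by definition*. This is the threshold formula.

### 4.2 Stability under Planting

One lemma handles the other two terms. The idea is that a planted training set can be drawn so that, on average, it differs from an unplanted one in only an $O(\varepsilon)$ fraction of its examples. Training on a convex loss is insensitive to such a change.

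**Lemma 1 (weak features give a small margin)** *Under Assumption 1, for every $N\le\infty$, $\tau\ge0$ and input $z$, the average of $\bar m_\tau(z)$ over $\nu$ is zero. For every $\nu$,*

$$|\bar m_\tau(z)|\le3\eta\tau\varepsilon\sqrt\kappa\,|\psi(z)|. \tag{8}$$

*When $N=\infty$, the same bound holds for $|f_\tau(z)|$.*

## 5 Comparison with the Original Proof

Table 1 lists what each step replaces. The largest saving is in the threshold formula, whose proof is now one display. The lemma behind it is reused in the population limit, and it replaces a smoothness property that the source uses in both places without proof.

Table 1: **The two proofs, step by step.**

| step | source | this paper |
|---|---|---|
| threshold formula | Mercer decomposition; three terms integrated along the flow; remainder treated at orders zero, one and two (E.5) | Eq. 6 and Cauchy–Schwarz |
| control of the flow | smooth dependence on $l$ (E.5, E.6) | Lemma 1 |
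| population limit | derivative of a function-valued flow; $C$ coupled operator equations (E.6) | the scalar equation that also gives the initial rate |
| bounds and monotonicity | a double-sum inequality, its Lemma 5 and its Corollary 1 | one monotone ratio, whose end values are the bounds |
| factorisation | Stein's identity (E.4) | the same argument, in one coordinate |

## 6 Conclusion and Limitations

The preference threshold is the linear term of a Gaussian density ratio, and the spectrum of the kernel is needed only to evaluate the recovered fractions. Like the original, our result concerns the expected margin for weak features, and Eq. 5 is uniform only over bounded training times. It does not cover the strong features ($l=3$) of the source's experiments. Claim 2 keeps the source's effective-ridge hypothesis, and we do not settle it under cross-entropy.

## A Validity of the Assumptions

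Assumptions 1 and 2 are those of the source. We record three points that it leaves implicit.

**Integrability.** We read Assumption 1(c) for both kinds of pair that occur in training: two independent backgrounds, and one background taken twice. The original argument involves both, since it differentiates a finite-sample flow containing the diagonal of the kernel. Outside Proposition 3, we use (c) only through

$$\mathbb E\big[(1+|z|)\,\Theta(z,z)\big]<\infty. \tag{9}$$

This follows from Stein's identity, stated in B.4, applied to $z\mapsto\Theta(z,z)$. The loss is convex and its gradient is continuous and bounded, so the flow exists for all time and is unique.

**Averaging.** The source's Eq. 34 discards terms of mean zero over the training set and $\nu$. It is thus a statement about averages, and Eq. 3 takes them explicitly.

**Positivity.** The limit $t_\star\to1$ requires $\zeta_k>0$ for every $k\in lo$. If only $K'\ge1$ of these are positive, our proof is unchanged, but the limit of $t_\star^2$ is $K/K'$.

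## B Proofs of Propositions in the Theory

### B.1 Proof of Lemma 1

Exchange the class vectors of $a$ and $b$, and also their training backgrounds. This preserves the joint law and produces the same inputs with the two labels exchanged, so it negates $m_\tau$. Hence $\bar m_\tau(z)$ averages to zero over $\nu$. The same holds in the unplanted task ($l=0$), whose objects we mark with a superscript $0$. That task does not involve $\nu$, so $\bar m^0_\tau\equiv0$.

Now fix $\nu$. Relative to the standard Gaussian, a planted input $Z$ of class $c$ has density $\Lambda_{d_c}$, and an unplanted input $Z^0$ has density $1$. Couple them, independently for each example. They coincide on the shared mass $\min(\Lambda_{d_c},1)$, and otherwise come from the leftover masses $(\Lambda_{d_c}-1)_+$ and $(1-\Lambda_{d_c})_+$.

By Eq. 2, the gradient of one example has norm at most $\sqrt2|\psi|$. So at every value of the weights,

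$$|\nabla\mathcal L-\nabla\mathcal L^0|\le\Delta:=\sqrt2\,\hat{\mathbb E}\big[(|\psi(Z)|+|\psi(Z^0)|)\mathbf 1\{Z\ne Z^0\}\big].$$

The leftover masses add up to $|\Lambda_{d_c}-1|$, so Cauchy–Schwarz and Eq. 7 give

$$\mathbb E\Delta=\frac{\sqrt2}{C}\sum_c\mathbb E\big[|\psi(z)|\,|\Lambda_{d_c}(z)-1|\big]\le2\sqrt\kappa\,\varepsilon .$$

Put $V=W-W^0$. Convexity gives $\langle V,\nabla\mathcal L(W)-\nabla\mathcal L(W^0)\rangle\ge0$, so

$$\tfrac12\tfrac{d}{d\tau}|V|^2\le-\eta\big\langle V,\nabla\mathcal L(W^0)-\nabla\mathcal L^0(W^0)\big\rangle\le\eta\Delta|V| .$$

Since $V_0=0$, we get $|V_\tau|\le\eta\tau\Delta$. Because $\bar m_\tau^0\equiv0$, we have $\bar m_\tau=(e_a-e_b)^\top\mathbb E[V_\tau]\,\psi$. Eq. 8 follows, as $2\sqrt2<3$.

When $N=\infty$, $\Delta$ is not random. Also $\nabla\mathcal L^0(0)=0$, because unplanted inputs are independent of their labels. Thus $W^0\equiv0$ and $f_\tau=V_\tau\psi$, which gives the last assertion. □

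### B.2 Proof of Proposition 1

**The threshold.** By Eqs. 6 and 3,

$$M(\tau)=\mathbb E\,\bar m_\tau(z)+\big(\rho_{hi}^2L_{hi}-\rho_{lo}^2L_{lo}\big)+\mathbb E[\bar m_\tau(z)R_\delta(z)].$$

The first term is zero by Lemma 1. For each $\nu$, the last has absolute value at most $\|\bar m_\tau\|_2\|R_\delta\|_2\le3\eta\kappa\tau\varepsilon\cdot\varepsilon^2$, by Eqs. 8 and 7. This proves Eq. 4.

**The initial rate.** Fix $\nu$, and put

$$\beta(\tau)=\mathbb E[z\,\bar m_\tau(z)],\qquad \alpha_j=\eta\zeta_j/C,\qquad h=C(p_a-p_b).$$

By Eq. 2,

$$\dot m_\tau(z)=\eta\,\hat{\mathbb E}\big[\Theta(z,Z)\big(\mathbf 1\{Y=a\}-\mathbf 1\{Y=b\}-h(Z)/C\big)\big].$$

Multiply by $z_j$ and average over $z$, which turns $\Theta(z,Z)$ into $\zeta_jZ_j$ by Assumption 2. Then average over the training backgrounds. The residuals are bounded, so both averages commute with $d/d\tau$, and

$$\dot\beta_j=\alpha_j\big((d_a-d_b)_j-B_j\big),\qquad B:=\mathbb E\,\hat{\mathbb E}[Z\,h(Z)],\qquad\beta(0)=0. \tag{10}$$

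Now average over $\nu$. Eq. 3 reads $\rho_{hi}L_{hi}=\mathbb E\langle\nu_{hi}^a,\beta\rangle$ and $\rho_{lo}L_{lo}=-\mathbb E\langle\nu_{lo}^b,\beta\rangle$. The class vectors are independent and centred, and $\mathbb E(\nu_{q,j}^c)^2=1/K$ for $j\in q$. So for any constants $s_j$,

$$\beta_j=s_j(d_a-d_b)_j\ \text{ for all }j\quad\Longrightarrow\quad L_q=\frac1K\sum_{j\in q}s_j. \tag{11}$$

At $\tau=0$ we have $h=0$, so $\dot\beta_j(0)=\alpha_j(d_a-d_b)_j$. Eq. 11, applied to the derivatives, gives $\dot L_q(0)=\eta\zeta_q/C$. The limit of $L_{hi}/L_{lo}$ follows since $L_q(0)=0$. □

### B.3 Proof of Proposition 2

**The recovered fractions.** The softmax has bounded first and second derivatives, and the linearisation of $h$ at $f=0$ is $m$. Hence $|h|\le A|f|$ and $|h-m|\le A|f|^2$ everywhere, with $A$ depending only on $C$.

For $N=\infty$ we have $\bar m=m$, and $|f(z)|\le O(l)|\psi(z)|$ by Lemma 1. With $\nu$ fixed, Eq. 6 gives

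$$B-\beta=\mathbb E\big[z(\Lambda_{d_Y}(z)-1)\,h(z)\big]+\mathbb E\big[z\,(h-m)(z)\big]=O(l^2).$$

Here the first term is bounded by Cauchy–Schwarz and Eq. 7, and the second by Eq. 9. Eq. 10 is therefore the scalar equation $\dot\beta_j=\alpha_j\big((d_a-d_b)_j-\beta_j+O(l^2)\big)$. Multiplying by $e^{\alpha_j\tau}$ and integrating gives

$$\beta_j(\tau)=(1-e^{-\alpha_j\tau})\big((d_a-d_b)_j+O(l^2)\big).$$

The main term contributes $S_q$ to $L_q$ by Eq. 11. The error contributes $O(l^2)S_q/\rho_q=O(l)S_q$. This proves Eq. 5.

**Monotonicity.** Choose $\theta$ with $\alpha_j>\theta>\alpha_k$ for all $j\in hi$ and $k\in lo$. The ratio

$$r(\tau):=\frac{\dot S_{hi}}{\dot S_{lo}}=\frac{\sum_{j\in hi}\alpha_je^{-(\alpha_j-\theta)\tau}}{\sum_{k\in lo}\alpha_ke^{(\theta-\alpha_k)\tau}}$$

decreases strictly, since its numerator falls and its denominator rises. Therefore $S_{hi}(\tau)=\int_0^\tau r\,\dot S_{lo}>r(\tau)S_{lo}(\tau)$ for $\tau>0$. This says that $S_{hi}/S_{lo}$ has a negative derivative. Its limits are $r(0)=\zeta_{hi}/\zeta_{lo}$ at zero and $1$ at infinity. □

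### B.4 Proof of Proposition 3

Stein's identity (Stein, 1981) states that if $F$ is differentiable and $\mathbb E|\nabla F(z)|<\infty$, then $z_jF(z)$ is integrable and $\mathbb E[z_jF(z)]=\mathbb E[\partial_{z_j}F(z)]$. Apply it once in each argument of $\Theta$. Since $\partial_{z_j}=\sqrt{\lambda_j}\,u_j^\top\nabla_x$,

$$\zeta_j=\mathbb E[z_jz_j'\Theta]=\mathbb E[z_j'\,\partial_{z_j}\Theta]=\mathbb E[\partial_{z_j'}\partial_{z_j}\Theta]=\lambda_jg_j.\qquad\square$$

## C Claim 2 Under Squared Loss

This appendix reproves the source's Proposition 6, which the main theorem does not use. The model is now ridge regression on centred one-hot labels, with penalty $\gamma\ge0$. We work to leading order in $l$.

The inputs have covariance $I+O(l^2)$, and their covariance with $\mathbf 1\{Y=a\}-\mathbf 1\{Y=b\}$ is $(d_a-d_b)/C$. That vector is therefore the slope of the unpenalised population margin. As in the source, we rescale the fit by $C$. The following hypothesis combines the source's Assumptions 3 and 4.

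**Assumption 3 (Linear kernel and effective ridge)** *The kernel is $\zeta_0+\sum_j\zeta_jz_jz_j'$ with every $\zeta_j>0$. As $N$ and $D$ grow proportionally, the fit recovers a fraction $\zeta_j/(\zeta_j+\gamma_\star)+o(1)$ of the $j$-th population coefficient, where $\gamma_\star>0$ solves*

$$\gamma_\star=\gamma+\frac{\gamma_\star}{N}\sum_{i=1}^D\frac{\zeta_i}{\zeta_i+\gamma_\star}. \tag{12}$$

**Proposition 4 (Claim 2 under squared loss)** *Suppose Assumptions 1(a) and 3 hold, $\zeta_j>\zeta_k$ for all $j\in hi$ and $k\in lo$, and $N<D$ if $\gamma=0$. Then $\gamma_\star$ exists and is unique, and*

$$L_q=\frac1K\sum_{j\in q}\frac{\zeta_j}{\zeta_j+\gamma_\star}+o(1).$$

*The leading terms increase strictly with $N$. They tend to their values at $\gamma_\star=\gamma$, as $N\to\infty$ if $\gamma>0$ and as $N\uparrow D$ if $\gamma=0$. Their ratio $t_\star^2$ decreases strictly with $N$ and lies in $(1,\zeta_{hi}/\zeta_{lo})$.*

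*Proof.* Eq. 11 gives the formula for $L_q$. The margin is affine, and it has mean zero by the exchange in B.1. So $M=\mathbb E\langle\beta,\delta\rangle=l^2(L_{hi}-t^2L_{lo})$, and $t_\star^2=L_{hi}/L_{lo}$.

Divide Eq. 12 by $\gamma_\star$, which puts it in the form used by Simon et al. (2023):

$$1=\frac{\gamma}{\gamma_\star}+\frac1N\sum_i\frac{\zeta_i}{\zeta_i+\gamma_\star}.$$

The right side decreases strictly in both $N$ and $\gamma_\star$. It exceeds $1$ for small $\gamma_\star$ and tends to $0$ for large $\gamma_\star$. So there is exactly one root, and it decreases strictly with $N$. If $\gamma>0$, then $0<1-\gamma/\gamma_\star<D/N$, so $\gamma_\star\to\gamma$. If $\gamma=0$, the sum equals $N$, so $\gamma_\star\to0$ as $N\uparrow D$.

Finally, choose $\theta$ strictly between the two blocks of availabilities, and multiply both leading terms by $\theta+\gamma_\star$. The factor $(\theta+\gamma_\star)/(\zeta_j+\gamma_\star)$ increases strictly with $\gamma_\star$ on $hi$ and decreases strictly on $lo$. Hence $t_\star^2$ increases strictly with $\gamma_\star$, from $1$ at zero to $\zeta_{hi}/\zeta_{lo}$ at infinity. It therefore decreases strictly with $N$. □
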